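# Twin: One Optimizer for Both Players in Stochastic Parameter-Agnostic Nonconvex-PL Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-agnostic minimax algorithms such as TiAda and VRAda need no problem constants, but they control both players jointly. They are told which variable should move faster, and one player's update reads the other's gradients. In practice, each player often runs its own copy of one optimizer. We ask whether any optimizer is guaranteed to work when used in this way. Every deterministic optimizer fails on a quadratic game, and we construct a randomized one, Twin, that succeeds. Each copy sees only its own stochastic gradients and knows neither the problem constants nor its role. The copies share only the round counter.

Our guarantees cover smooth unconstrained zero-sum games with bounded gradient variance, in which one player's loss satisfies the Polyak-Łojasiewicz condition and the other's worst-case loss is bounded below. The expected average of $\min\{1,\|\nabla f\|\}$ over all $T$ rounds is $O(T^{-1/3})$ with mean-square-smooth two-point feedback, and $O(T^{-1/4})$ with one-point feedback. Both exponents are optimal among dimension-free bounds, even for coupled and tuned algorithms. The constants are polynomial in the problem parameters, though of large degree.

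## 1 INTRODUCTION

We study the stochastic zero-sum game

$$\min_{x\in\mathbb R^{d_1}}\ \max_{y\in\mathbb R^{d_2}}\ f(x,y)=\mathbb E_\xi[F(x,y,\xi)], \tag{1}$$

where player $x$ has loss $f$, player $y$ has loss $-f$, and neither loss need be convex. Stationary points can be found efficiently if one loss satisfies the Polyak-Łojasiewicz (PL) condition in its own variable. This includes nonconvex-strongly-concave (NC-SC) problems. Gradient descent ascent finds such points when the PL player moves sufficiently faster than its opponent (Lin et al., 2020; Yang et al., 2022b).

The required ratio of speeds is rarely known. Yang et al. (2022a) showed that giving each player a standard adaptive optimizer does not produce it, and the remedies that followed tie the players together. NeAda nests one optimizer inside the other. TiAda (Li et al., 2022) lets the dual gradients control the primal learning rate. VRAda (Anonymous, n.d.), the starting point of this paper, also computes one momentum parameter from both players' gradients. Its stated reason is that unequal variances make separate parameters hard to reconcile.

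These methods leave the original question unanswered:

> Is there a single optimizer such that two independent, untuned copies of it solve (1) at the optimal rate?

The function $f(x,y)=-\frac12(y-x-1)^2$ shows the difficulty. The two players always receive the same gradient. Started from the same number, two copies of any deterministic optimizer therefore keep $x=y$ forever, and $\|\nabla f\|$ stays at $\sqrt2$. Random learning rates break the tie, but may make the wrong player fast. Neither player can announce a failure or ask the other to start over, and one may be at rest while the other has a large gradient.

We answer the question positively with an optimizer called Twin. A player tosses a coin to choose between normalized and unnormalized steps. It starts over and tosses again with a probability proportional to a capped measure of its own gradient. Our contributions are the following.

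- **Optimal exponents without coupling or roles.** Assume smoothness, bounded variance, a PL condition for one unspecified player, and a lower bound on the other's worst-case loss. Two independent copies of Twin bring the expected time average of $\min\{1,\|\nabla f\|\}$ to $O(T^{-1/3})$ with mean-square-smooth paired feedback (Theorem 1). With single feedback the bound is $O(T^{-1/4})$ (Theorem 2). The bounds hold for every $T$, include the rounds spent in unsuitable roles, and contain no logarithm. Gradients and function values may be unbounded.
- **Two impossibility results.** No deterministic optimizer has such a guarantee (Proposition 1). Neither does gradient descent with a random schedule of learning rates in $[0,3/4]$ that ignores the feedback (Proposition 2).

## 2 RELATED WORK

**Stochastic Minimax Optimization.** Tuned NC-SC methods need $O(\epsilon^{-4})$ samples under bounded variance and $O(\epsilon^{-3})$ with variance reduction (Lin et al., 2020; Luo et al., 2020; Zhang et al., 2022). The exponents are optimal (Arjevani et al., 2023). Zhang et al. (2026) also determine the condition-number dependence of primal stationarity for zero-respecting algorithms. Zheng et al. (2023) allow the favorable structure to lie on either side, using exact gradients and tuned parameters.

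**Parameter-Agnostic Algorithms.** Besides NeAda, TiAda and VRAda, Zhai et al. (2026) obtain the optimal exponent for NC-SC problems without tuning. All these methods take the maximizing variable to be the well-behaved one. Closest to our setting is a variant of TiAda that does not read the opponent's gradients (Li et al., 2022). It has a slower rate and still assigns different exponents to the two players.

**Uncoupled Learning.** Dynamics in which a player does not use the others' payoffs are called uncoupled (Hart & Mas-Colell, 2003). Adaptive uncoupled learners are available for variationally stable and matrix games (Hsieh et al., 2021; Tsuchiya et al., 2026). For a nonconvex class of zero-sum games, Daskalakis et al. (2020) use independent learners whose different time scales are agreed in advance. The principle that a dissatisfied player should draw a new strategy at random comes from regret testing and trial-and-error learning in finite games (Foster & Young, 2006; Germano & Lugosi, 2007; Young, 2009). We apply it to update rules, and show that the whole search costs only a factor independent of $T$.

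**Variance-Reduced Techniques.** Our estimator is STORM (Cutkosky & Orabona, 2019) with the weights of ROOT-SGD (Li et al., 2020). Normalized variance-reduced steps appear in SPIDER (Fang et al., 2018). Gong et al. (2024) pair a normalized outer update with an unnormalized inner update in bilevel optimization. Our growing safety radius adapts the expanding truncations of Chen & Zhu (1986).

## 3 THE PROPOSED ALGORITHM

### 3.1 DESIGN CHALLENGES

In round $t$ the players simultaneously choose the two parts of $z_t=(x_t,y_t)$, and a fresh independent sample $\xi_t$ is drawn. Let $g=(g^x,g^y)$ be the stochastic gradient of $f$.

- With **single feedback**, player $x$ receives $g^x(z_t,\xi_t)$ and player $y$ receives $-g^y(z_t,\xi_t)$.
- With **paired feedback**, each also receives the corresponding vector at $z_{t-1}$, for the same $\xi_t$. This is the oracle used by VRAda.

An *optimizer* chooses a player's next action from its initial action, its own feedback history and private randomness. Both players must use the same optimizer.

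There are three obstacles. First, neither player knows who has the PL loss, so a division of roles must be found by experiment. Second, the players cannot restart together, so each experiment may begin against an opponent in a bad state. Third, every round counts. To reach an average of order $T^{-1/3}$, the players can spend only $O(T^{2/3})$ rounds at gradients of constant size.

### 3.2 ALGORITHM DESCRIPTION

We describe one player, with action $u$ and initial action $u_0$. Write $G$ for its feedback at the current point and $G'$ for its feedback at the previous point. Set $q=3$ for paired feedback and $q=4$ for single feedback, and write $a\wedge b=\min\{a,b\}$.

Time is divided into *epochs* indexed by $N=1,2,4,\dots$. An epoch has $N$ *blocks* of $N^{q-1}$ rounds each, and a block has $n$ *steps*. With paired feedback, $n=N^2$, each step is one round, and

$$v_1=G_1,\qquad v_s=G_s+\Big(1-\frac1s\Big)(v_{s-1}-G'_s),\quad s=2,\dots,n. \tag{2}$$

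With single feedback, $n=N$, and $v_s$ is the mean feedback over the $N^2$ rounds of step $s$. In both cases the estimator starts afresh in every block.

A player works in *attempts*. To begin one, it sets $u=u_0$ and draws a *mode*. The mode consists of a role, *leader* or *follower*, chosen by a fair coin, and an independent scale $K$ with

$$\mathbb P(K=2^i)=31\cdot32^{-i-1},\qquad i=0,1,2,\dots \tag{3}$$

Every block produces a *score* $c\in[0,1]$. A leader takes normalized steps, with the convention $0/0=0$:

$$u_{s+1}=u_s-\frac{v_s}{n\|v_s\|},\qquad c=1\wedge\frac1n\sum_{s=1}^n\|v_s\|. \tag{4}$$

A follower is either *tracking* or *recovering*. With $w_s=\sqrt{s/n}$, a tracking block uses

$$u_{s+1}=u_s-\frac{Nw_s}{Kn}\,v_s,\qquad c=1\wedge\Big(\frac1n\sum_{s=1}^n w_s\|v_s\|^2\Big)^{1/2}. \tag{5}$$

A recovery block starts at $u_0$ and runs plain stochastic gradient descent:

$$u\leftarrow u-G/K\quad\text{in every round},\qquad c=1. \tag{6}$$

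---

**Algorithm 1** Twin, run independently by each player.

For $N=1,2,4,\dots$, begin a new attempt and repeat the following for $k=1,\dots,N$. A follower's attempt always begins with recovery.

1. Run one block according to the current state:
   - **Leader:** run (4).
   - **Tracking:** run (5). If $c=1$, set $u\leftarrow u_0$ and switch to recovery.
   - **Recovery:** run (6). If $\|u-u_0\|>N^{6k}$, set $u\leftarrow u_0$. In either case, switch to tracking.
2. With probability $c/K^2$, *restart*: the next block begins a new attempt.

---

A leader moves at most distance one per block, so a PL follower with a suitable $K$ can track it. A follower without the PL property may diverge. The radius $N^{6k}$ limits the damage, and it grows fast enough that it rarely obstructs a PL player responding to a distant opponent. The weights $w_s$ discount the noisy first estimates of a block, which would otherwise cost a logarithm.

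## 4 THEORETICAL ANALYSIS

**Assumption 1.** *(Smoothness) The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^{d_1+d_2}$.*

**Assumption 2.** *(Bounded Variances) For all $z$, we have $\mathbb E\,g(z,\xi)=\nabla f(z)$ and*

$$\mathbb E\|g^x(z,\xi)-\nabla_xf(z)\|^2\le\sigma_x^2,\qquad \mathbb E\|g^y(z,\xi)-\nabla_yf(z)\|^2\le\sigma_y^2.$$

**Assumption 3.** *(One-Sided PL Condition) One of the following holds for some $\mu>0$ and $\Delta<\infty$.*

*(a) The function $\Phi(x)=\sup_yf(x,y)$ is finite, and*

$$\|\nabla_yf(x,y)\|^2\ge2\mu\big(\Phi(x)-f(x,y)\big)\quad\text{for all }x,y.$$

*The initial actions satisfy $\Phi(x_0)-\inf\Phi\le\Delta$ and $\Phi(x_0)-f(x_0,y_0)\le\Delta$.*

*(b) Condition (a) holds after exchanging the players and replacing $f$ by $-f$.*

We take $L\ge1\ge\mu$ without loss of generality, and set $\kappa=L/\mu$ and $\sigma^2=\sigma_x^2+\sigma_y^2$. Throughout, $C$ denotes a quantity bounded by a polynomial in $L,1/\mu,\sigma,\Delta$ with absolute degree and coefficients. Its value may change between occurrences. It never depends on $T$, $N$ or the dimensions.

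**Remark 1.** The players know none of these constants, nor which case of Assumption 3 holds. The sample $\xi$ may be a pair $(\xi^x,\xi^y)$, so their noises may be independent or correlated. Strong concavity in $y$ implies the PL inequality in (a).

### 4.1 ANALYSIS OF THE PAIRED-FEEDBACK SETTING

**Assumption 4.** *(Mean-Square Smoothness) For all $z,z'$, we have $\mathbb E\|g(z,\xi)-g(z',\xi)\|^2\le L^2\|z-z'\|^2$.*

**Theorem 1.** *Under Assumptions 1–4, let the players run independent copies of Algorithm 1 with paired feedback. Then, for every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\big[1\wedge\|\nabla f(x_t,y_t)\|\big]\le C\,T^{-1/3}.$$

We outline the proof in case (a). Call a mode *good* if it makes $x$ a leader, or $y$ a follower, with a suitable scale. Each of the following has probability at least $1/2$.

1. A good attempt of $y$ lasts until the epoch ends, $x$ restarts, or $x$ accumulates one unit of score.
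2. A good attempt of $x$ lasts until the epoch ends or $y$ accumulates one unit of score.
3. If $x$ begins a good attempt while $y$ is in one, nobody restarts again in that epoch.

The first two facts say that one player's persistent difficulty shows up in the other's feedback, so they replace communication. Together with the third, they give $\mathbb ER\le C+C\sqrt{\mathbb ER}$ for the number $R$ of attempts of $x$ in an epoch. The expected number of attempts is therefore bounded, however long the epoch is.

**Remark 2.** For $\epsilon<1$, Markov's inequality shows that the expected fraction of rounds with $\|\nabla f\|>\epsilon$ is at most $CT^{-1/3}/\epsilon$. In case (a), Lemma 1 gives $\|\nabla\Phi(x)\|\le2\kappa\|\nabla f(x,y)\|$, so the same rate holds for primal stationarity. If gradients are bounded, as VRAda assumes, the truncation at 1 can be removed at the cost of a constant factor. The conclusion then has the form stated for VRAda, none of whose results we use.

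### 4.2 ANALYSIS OF THE SINGLE-FEEDBACK SETTING

**Theorem 2.** *Under Assumptions 1–3, let the players run independent copies of Algorithm 1 with single feedback. Then, for every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\big[1\wedge\|\nabla f(x_t,y_t)\|\big]\le C\,T^{-1/4}.$$

**Remark 3.** The choice $f(x,y)=\varphi(x)-\frac12\|y\|^2$ embeds smooth nonconvex minimization in our class. Fix the problem constants and let $\epsilon$ be small. The proof of Theorem 3 of Arjevani et al. (2023) gives high-dimensional instances on which, with probability at least $1/2$, the first $\Omega(\epsilon^{-q})$ queries of any randomized algorithm all have gradient norm above $\epsilon$. Here $q=3$ under Assumption 4 and $q=4$ without it. Hence neither exponent can be improved in a dimension-free bound, even with tuning and coupling. Our constant $C$ is far from optimal, and we do not match the condition-number dependence of tuned algorithms.

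## 5 TEST FUNCTIONS

Two quadratics show why Twin uses both randomness and feedback. Let

$$f_a(x,y)=-\tfrac12(y-ax-1)^2,\qquad a\in\{1,2\},$$

with scalar actions, initial actions zero and exact gradients. These games satisfy Assumptions 1–4 with $L=1+a^2$, $\mu=1$, $\sigma=0$ and $\Delta=1/2$. Put $\omega=1+ax-y$. Player $x$ receives $-a\omega$, player $y$ receives $-\omega$, and $\|\nabla f_a\|\ge|\omega|$.

**Proposition 1.** *If both players run the same deterministic optimizer on $f_1$, with either kind of feedback, then $\|\nabla f_1(z_t)\|=\sqrt2$ for all $t$.*

*Proof.* The players have equal initial actions and always receive equal feedback. Hence $x_t=y_t$ and $\omega_t=1$. ∎

**Proposition 2.** *Fix any distribution on sequences $(\eta_t)$ with values in $[0,3/4]$. Let each player draw a sequence independently and run $u_{t+1}=u_t-\eta_tG_t$ on $f_2$ from $u_1=0$. Then $\mathbb P(\|\nabla f_2(z_t)\|\ge1)\ge1/2$ for all $t$.*

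*Proof.* Let $\eta$ and $\eta'$ be the sequences of $x$ and $y$. Then $\omega_t=\prod_{s<t}(1+4\eta_s-\eta'_s)$. Exchanging the sequences gives a variable $\omega'_t$ with the same law. For $\alpha,\beta\in[0,3/4]$,

$$(1+4\alpha-\beta)(1+4\beta-\alpha)=1+\alpha(3-4\alpha)+\beta(3-4\beta)+17\alpha\beta\ge1.$$

Thus $\omega_t\omega'_t\ge1$, so at least one of $|\omega_t|$ and $|\omega'_t|$ is at least 1. ∎

## 6 CONCLUSION

In smooth one-sided PL games, the optimal stochastic exponents do not require the players to exchange gradient statistics or to be told who should move faster. Two copies of one randomized optimizer settle this through their own feedback, at a cost polynomial in the problem parameters. Our guarantee uses a common round counter and the truncated gradient norm, and its exponent does not improve as the noise vanishes. Removing these restrictions and approaching the constants of tuned methods remain open.

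## A USEFUL LEMMAS

Since the players run the same optimizer, we may assume case (a) of Assumption 3. Define the gap $h(x,y)=\Phi(x)-f(x,y)\ge0$.

**Lemma 1.** *(Karimi et al., 2016, Theorem 2; Nouiehed et al., 2019, Lemma A.5) Under Assumptions 1 and 3(a), the function $f(x,\cdot)$ has a maximizer within distance $\|\nabla_yf(x,y)\|/\mu$ of any $y$. The function $\Phi$ has a $2\kappa L$-Lipschitz gradient, equal to $\nabla_xf(x,y^*)$ at every maximizer $y^*$. Consequently,*

$$\|\nabla\Phi(x)-\nabla_xf(x,y)\|\le\kappa\|\nabla_yf(x,y)\|,$$

*and $\nabla h$ is $3\kappa L$-Lipschitz.*

We also use a standard fact. If $\psi\ge0$ has an $\ell$-Lipschitz gradient, then $\|\nabla\psi\|^2\le2\ell\psi$, and so $\sqrt\psi$ is $\sqrt{\ell/2}$-Lipschitz.

**Lemma 2.** *(Lenglart, 1977) Let $(M_s)$ be a finite square-integrable vector martingale starting at zero. Let $A$ be the sum of the conditional second moments of its increments. Then $\mathbb E\max_s\|M_s\|\le3\,\mathbb E\sqrt A$.*

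*Proof.* Stop just before the accumulated conditional second moments exceed $\lambda^2$. Doob's inequality gives

$$\mathbb P\big(\max_s\|M_s\|>\lambda\big)\le\mathbb P(A>\lambda^2)+\lambda^{-2}\,\mathbb E[A\wedge\lambda^2].$$

Now integrate over $\lambda>0$. ∎

**Lemma 3.** *Let $0<b\le1/(6\kappa L)$ and $v=\nabla_yf(x,y)+e$. For every $x'$,*

$$h(x',y+bv)\le\Big(1-\frac{\mu b}2\Big)h(x,y)-\frac b4\|v\|^2+\frac b2\|e\|^2+\frac{2\kappa^2}b\|x'-x\|^2.$$

*Proof.* Put $p=\nabla_yf(x,y)$ and $d=\|x'-x\|$. By Lemma 1, the increase of $h$ is at most

$$-b\langle p,v\rangle+\kappa\|p\|d+\tfrac32\kappa L\,(b^2\|v\|^2+d^2).$$

The first term equals $\frac b2(\|e\|^2-\|p\|^2-\|v\|^2)$. The second is at most $\frac b4\|p\|^2+\kappa^2d^2/b$. The third is at most $\frac b4\|v\|^2+d^2/(4b)$. Add these and use $\|p\|^2\ge2\mu h$. ∎

## B ANALYSIS OF THEOREM 1

The lemmas of this section hold for both kinds of feedback. Assumption 4 is used only in the paired case of Lemma 4.

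Fix an epoch with $N\ge4$. Let $\mathcal F_l$ be the history at the start of block $l$, including the modes in force, and let $\mathbb E_l$ and $\mathbb P_l$ denote conditioning on it. A *stopping block* is a random index $\tau\le N$ with $\{\tau\ge l\}\in\mathcal F_l$ for all $l$.

For either player, let $c_l$ and $K_l$ be its score and scale in block $l$, and let $\rho_l$ indicate a restart after that block. Superscripts identify the player. By construction,

$$\mathbb E[\rho_l\mid\text{history before the restart coins of block }l]=c_l/K_l^2. \tag{7}$$

We reverse the sign of $y$'s estimator, so that $v_s=(v^x_s,v^y_s)$ estimates $\nabla f$ and $y$ ascends.

A leader's block moves its action by at most 1, and a tracking block with score below 1 moves it by at most $N$. Any other block $l$ ends within distance $N^{6l}$ of $u_0$. By induction, each player satisfies

$$\|u-u_0\|\le N^{6(l-1)}\quad\text{at the start of block }l. \tag{8}$$

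### B.1 INTERMEDIATE LEMMAS OF THEOREM 1

Call a block *regular* if neither player is recovering. In a regular block the joint action $z_s$ is constant during step $s$, and we put $e_s=v_s-\nabla f(z_s)$. Let $\varsigma$ be the first step $s$ at which some follower has $\frac1n\sum_{j\le s}w_j\|v_j\|^2\ge1$ for its own estimator. Set $\varsigma=n$ if there is no such step. Define

$$E=\Big(\frac1n\sum_{s\le\varsigma}w_s\|e_s\|^2\Big)^{1/2},$$

and set $E=0$ in the other blocks. Since $\frac1n\sum_sw_s^{-1}\le2$, the Cauchy–Schwarz inequality gives

$$\begin{aligned}
&\frac1n\sum_s\|e_s\|\le\sqrt2\,E&&\text{if every follower has score below 1},\\
&\frac1n\sum_s\|v^i_s\|\le\sqrt2\,c^i&&\text{if player }i\text{ has score below 1}.
\end{aligned} \tag{9}$$

**Lemma 4.** *(Estimation Error) Put $m=2/N$ for a leader and $m=c/K$ for a follower. Then*

$$\mathbb E_l\,E_l\le2\sigma/N+6L\,\mathbb E_l[m^x_l+m^y_l].$$

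*Proof.* Regularity is determined by $\mathcal F_l$, so assume the block is regular. With single feedback, $\mathbb E_l\|e_s\|^2\le\sigma^2/N^2$, which suffices.

With paired feedback, write $\nu(z,\xi)=g(z,\xi)-\nabla f(z)$ and

$$a_s=\frac1s\sum_{j\le s}\nu(z_j,\xi_j),\qquad d_j=\nu(z_j,\xi_j)-\nu(z_{j-1},\xi_j),\qquad M_s=\sum_{j=2}^sd_j.$$

Equation (2) gives $se_s=(s-1)e_{s-1}+\nu(z_s,\xi_s)+(s-1)d_s$. Summation by parts yields

$$e_s=a_s+M_s-\frac1s\sum_{j\le s}M_j.$$

Hence $E\le(\frac1n\sum_sw_s\|a_s\|^2)^{1/2}+2\max_{s\le\varsigma}\|M_s\|$. As $\mathbb E_l\|a_s\|^2\le\sigma^2/s$ and $n=N^2$, the first term has mean at most $\sqrt2\sigma/N$.

For the martingale $M_{s\wedge\varsigma}$, Assumption 4 bounds the quantity $A$ of Lemma 2 by $L^2\sum_{s<\varsigma}\|z_{s+1}-z_s\|^2$. A leader contributes at most $1/N^2$ to this sum. A follower contributes at most $c^2/K^2$, by the definition of $\varsigma$. Lemma 2 completes the proof. ∎

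Let $K_y$ be the least power of two that is at least $400(\kappa L+\sigma)$. An attempt of $y$ is *good* if its mode is (follower, $K_y$).

**Lemma 5.** *(Follower) There is $N_0$ with $4\le N_0\le C$ such that the following holds for $N\ge N_0$. Suppose $y$ is in a good attempt in block $k$. Let $\tau\ge k$ be a stopping block such that*

- *nobody restarts after any of the blocks $k,\dots,\tau-1$;*
- *either $x$ is a leader, or $\sum_{l=k}^{\tau-1}c^x_l<1$.*

*Then $\mathbb E_k\sum_{l=k}^\tau c^y_l\le K_y^2/4$ and $\mathbb P_k(\rho^y_\tau=1)\le1/4$.*

*Proof.* Write $K=K_y$. Put $r_l=2/N$ if $x$ is a leader and $r_l=c^x_l$ otherwise. Then $m^x_l\le r_l$ and $\sum_{l=k}^\tau r_l\le2$. Also $r_l<1$ for $l<\tau$. In a block with $r<1$, the updates (4) and (5) give

$$\sum_{s=1}^n\frac{\|x_{s+1}-x_s\|^2}{w_s}\le\frac{N^2r^2}n. \tag{10}$$

Let $H$ and $H^+$ be the values of $\sqrt{Kh/N}$ at the start and end of a block, before any restart. Put $D=E+2\kappa Kr$.

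**Case 1: $y$ is tracking.** Suppose $r<1$, and apply Lemma 3 with $b_s=Nw_s/(Kn)\le1/K$. By (10), the last two terms of that lemma, summed over $s\le\varsigma$, are at most

$$\frac N{2K}E^2+2\kappa^2KNr^2\le\frac NKD^2. \tag{11}$$

Telescoping gives $\frac1n\sum_{s\le\varsigma}w_s\|v^y_s\|^2\le4(H^2+D^2)$. Since $r<1$, only $y$ can trigger $\varsigma$, so the left side is at least $(c^y)^2$. As $c^y\le1$, we obtain

$$c^y\le2(H\wedge1)+2D. \tag{12}$$

This also holds when $r=1$, because then $D\ge1$.

Now suppose $r<1$ and $c^y<1$, so that $\varsigma=n$. By (9), some step has $\|\nabla_yf(z_s)\|\le\sqrt2(c^y+E)$, and hence $h(z_s)\le(c^y+E)^2/\mu$. From that step on, $h$ increases by at most (11). For $N\ge256K/\mu$, it follows that

$$H^+\le\sqrt{\frac K{\mu N}}\,(c^y+E)+D\le\frac{c^y}{16}+2D. \tag{13}$$

**Case 2: $y$ is recovering in block $l$.** Index the rounds of the block by $j$; there are between $N^2$ and $N^3$ of them. Let $h_j$ be the gap and $\varepsilon_j$ the noise in $y$'s feedback. The block starts at $y_0$, so (8) and the Lipschitz continuity of $\sqrt h$ give $\sqrt{h_1}\le CN^{6(l-1)}$. On $\{r<1\}$, Lemma 3 with $b=1/K$, inequality (10) and $n\ge N$ give

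$$h_{j+1}\le e^{-\mu j/(2K)}h_1+W_j+2\kappa^2KNr^2, \tag{14}$$

where

$$W_j=\frac1{2K}\sum_{i\le j}\Big(1-\frac\mu{2K}\Big)^{j-i}\|\varepsilon_i\|^2,\qquad \mathbb E_lW_j\le\frac{\sigma^2}\mu.$$

The displacement of $y$ is at most $\sum_j(\sqrt{2Lh_j}+\|\varepsilon_j\|)$. By (14), its expectation restricted to $\{r<1\}$ is at most

$$CN^3\big(N^{6(l-1)}+\sqrt N\big)\le CN^{6l-2}.$$

So the probability that $r<1$ and the radius test sends $y$ back to $y_0$ is at most $C/N^2$.

If $N\ge(24K/\mu)^2$, then $e^{-\mu N^2/(4K)}N^{6N}\le1$. Applying (14) at the last round therefore gives, for a suitable $N_0\le C$ and all $N\ge N_0$,

$$\mathbb E_l\big[(H^+\wedge1)\mathbf 1_{\{r<1\}}\big]\le\frac C{\sqrt N}+2\kappa K\,\mathbb E_lr\le\mathbb E_l\Big[\frac{c^y}{16}+2D\Big]. \tag{15}$$

The last step uses $c^y=1$.

**Summation.** With all sums over $k\le l\le\tau$, define

$$Y=\mathbb E_k\sum c^y_l,\qquad\mathcal D=\mathbb E_k\sum D_l,\qquad\mathcal H=\mathbb E_k\sum_{y\text{ tracking}}(H_l\wedge1).$$

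Each recovery block of $y$ after block $k$ follows a tracking block of score 1. Thus (12) gives $Y\le1+4\mathcal H+4\mathcal D$.

Each tracking block after block $k$ follows a block covered by (13) or (15). Thus $\mathcal H\le1+Y/16+2\mathcal D$.

Finally, Lemma 4 gives $\mathcal D\le2\sigma+12L+6LY/K+4\kappa K$. Combining the three bounds,

$$Y\le5+24\sigma+144L+48\kappa K+\Big(\frac14+\frac{72L}K\Big)Y\le49\kappa K+\frac Y2.$$

Since $Y\le N$ is finite, $Y\le98\kappa K\le K^2/4$. By (7), $\mathbb P_k(\rho^y_\tau=1)=Y/K^2\le1/4$. ∎

**Lemma 6.** *(Leader) There is a power of two $K_x\le C$ with the following property. Suppose $x$ begins an attempt with mode (leader, $K_x$) in block $k$. Let $\tau\ge k$ be a stopping block within that attempt such that $\mathbb E_k\sum_{l=k}^\tau c^y_l\le K_y^2/4$. Then $\mathbb P_k(\rho^x_\tau=1)\le1/4$, whatever modes $y$ uses.*

*Proof.* Define

$$\delta_l=\frac1n\sum_s\|v^x_s-\nabla\Phi(x_s)\|,\qquad Z=\sum_{l=k}^\tau(\delta_l\wedge1),\qquad\Gamma=\sqrt{1+\Delta}+\kappa L(1+Z).$$

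If $c^y_l<1$, Lemma 1 and (9) give $\delta_l\le3\kappa(E_l+c^y_l)$. If $c^y_l=1$, the same bound holds trivially for $\delta_l\wedge1$. Lemma 4 then gives $\mathbb E_k\Gamma\le\bar\Gamma$, for a constant $\bar\Gamma\le C$ that does not depend on $K_x$.

Let $U_l$ and $U_{l+1}$ be the values of $1+\Phi(x)-\inf\Phi$ at the start and end of block $l$, before any restart. The attempt starts at $x_0$, so $U_k\le1+\Delta$. Smoothness of $\Phi$ and (4) give

$$U_{l+1}\le U_l-c^x_l+\delta_l+\kappa L/N. \tag{16}$$

Because $x$ moves by at most 1, we also have $|\sqrt{U_{l+1}}-\sqrt{U_l}|\le\sqrt{\kappa L}$. Use (16) when $\delta_l<1$ and this second bound otherwise. In both cases,

$$\sqrt{U_{l+1}}\le\sqrt{U_l}+\kappa L\big((\delta_l\wedge1)+1/N\big).$$

Hence $\sqrt{U_l}\le\Gamma$ for $k\le l\le\tau+1$, and $|U_{l+1}-U_l|\le2\kappa L\Gamma$. Using the same two cases again,

$$c^x_l\le U_l-U_{l+1}+3\kappa L\Gamma(\delta_l\wedge1)+\kappa L/N.$$

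Summing yields

$$\sum_{l=k}^\tau c^x_l\le\Delta+3\kappa L\Gamma Z+\kappa L\le4\Gamma^2.$$

Put $\Lambda=256\bar\Gamma^2$. By Markov's inequality, this sum exceeds $\Lambda$ with probability at most $1/8$. By (7), the probability that $x$ restarts while its accumulated score is at most $\Lambda$ is at most $\Lambda/K_x^2$. Take $K_x$ to be the least power of two with $K_x^2\ge8\Lambda$. ∎

An attempt of $x$ is *good* if its mode is (leader, $K_x$). Let $p_x$ and $p_y$ be the probabilities of drawing the good modes. Equation (3) gives

$$1/p_x\le3K_x^5\le C,\qquad1/p_y\le3K_y^5\le C,\qquad\mathbb EK^2\le\mathbb EK^4\le2.$$

**Lemma 7.** *(Coordination) If $N\ge N_0$, then $\mathbb E\sum_{l=1}^N(c^x_l+c^y_l)\le C$.*

*Proof.* Let $R_x,R_y\le N$ be the numbers of attempts begun in the epoch. Each mode is drawn after the decision to begin its attempt. Hence player $i$ has $p_i\,\mathbb ER_i$ good attempts in expectation. Each attempt contains at most one restart, so the same observation and (7) give

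$$\mathbb E\sum_lc^i_l=\mathbb E\sum_l(K^i_l)^2\rho^i_l\le2\,\mathbb ER_i,\qquad\mathbb E\sum_l(K^i_l)^4\rho^i_l\le2\,\mathbb ER_i. \tag{17}$$

Let $S$ be the set of blocks in which $y$ is in a good attempt, and put $J=\sum_{l\in S}\rho^x_l$.

**Step 1: $x$ rarely restarts in $S$.** Suppose $x$ begins a good attempt in a block $k\in S$. Let $\tau\ge k$ be the first block after which somebody restarts, or $N$ if there is none. Lemma 5 applies, and it supplies the hypothesis of Lemma 6. With conditional probability at least $1/2$, nobody restarts again.

Now consider a restart counted by $J$, after a block $l<N$. Whether or not $y$ restarts at the same time, both modes in block $l+1$ are good with probability at least $p_xp_y$. So each restart counted by $J$ is the last one with conditional probability at least $p_xp_y/2$. This is trivially true for $l=N$ as well. At most one restart is the last, so

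$$\mathbb EJ\le\frac2{p_xp_y}\le C.$$

Since $\{l\in S\}\in\mathcal F_l$, equation (7), the Cauchy–Schwarz inequality and (17) give

$$\mathbb E\sum_{l\in S}c^x_l=\mathbb E\sum_{l\in S}(K^x_l)^2\rho^x_l\le\sqrt{2\,\mathbb EJ\;\mathbb ER_x}\le C\sqrt{\mathbb ER_x}. \tag{18}$$

**Step 2: attempts of $y$.** Suppose $y$ begins a good attempt in block $k$. Let $\tau\ge k$ be the first block such that somebody restarts after it, or $\sum_{l=k}^\tau c^x_l\ge1$, or $\tau=N$.

By Lemma 5, with probability at least $3/4$, player $y$ does not restart after block $\tau$. In that case its attempt contains block $N$, or a restart of $x$, or one unit of $x$'s score. Attempts are disjoint, so summing over the good ones gives

$$\tfrac34\,p_y\,\mathbb ER_y\le1+\mathbb EJ+\mathbb E\sum_{l\in S}c^x_l. \tag{19}$$

**Step 3: attempts of $x$.** Suppose $x$ begins a good attempt in block $k$. Let $\tau\ge k$ be the first block such that $x$ restarts after it, or $\sum_{l=k}^\tau c^y_l\ge1$, or $\tau=N$.

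This sum is at most $2\le K_y^2/4$, so Lemma 6 applies. With probability at least $3/4$, the attempt contains block $N$ or one unit of $y$'s score. Summing and using (17),

$$\tfrac34\,p_x\,\mathbb ER_x\le1+\mathbb E\sum_lc^y_l\le1+2\,\mathbb ER_y. \tag{20}$$

Together, (18)–(20) give $\mathbb ER_x\le C+C\sqrt{\mathbb ER_x}$. Hence $\mathbb ER_x\le C$, and then $\mathbb ER_y\le C$ by (18) and (19). The claim follows from (17). ∎

### B.2 PROOF OF THEOREM 1

Let $\ell_l$ be the average of $1\wedge\|\nabla f(z_t)\|$ over the rounds of block $l$. We have

$$\ell_l\le\sqrt2\,(c^x_l+c^y_l+E_l).$$

This follows from (9) if both scores are below 1, and is trivial otherwise.

For $N\ge N_0$, Lemmas 4 and 7 therefore give $\mathbb E\sum_{l=1}^N\ell_l\le C$. For $N<N_0$, this sum is at most $N_0\le C$. Each block has $N^{q-1}$ rounds, so every epoch satisfies

$$\mathbb E\sum_{t\in\text{epoch }N}\big(1\wedge\|\nabla f(z_t)\|\big)\le CN^{q-1}. \tag{21}$$

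If round $T$ lies in epoch $N$, then $N\le2T^{1/q}$. Summing (21) over the epochs $1,2,4,\dots,N$ gives

$$\sum_{t=1}^T\mathbb E\big[1\wedge\|\nabla f(z_t)\|\big]\le C\,T^{1-1/q}. \tag{22}$$

Taking $q=3$ and dividing by $T$ proves Theorem 1. ∎

## C ANALYSIS OF THEOREM 2

With single feedback, Lemma 4 uses only Assumption 2. The rest of Appendix B was proved for both kinds of feedback and makes no other use of Assumption 4. Hence (22) holds with $q=4$ under Assumptions 1–3. Dividing by $T$ proves Theorem 2. ∎
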